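# Measuring Exponentially Rare Errors of Black-Box Sequence Classifiers from Their Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Black-box property checking gives additive guarantees, which say nothing about errors rarer than the inverse of the number of tests. This paper shows how to measure the probability of error with relative accuracy in polynomial time, even when it is exponentially small. The algorithms see only counterexamples and answers to membership queries. The first one takes random counterexamples. For every black box, with high confidence, it either abstains or returns the error probability within a factor $1\pm\epsilon$. It does not abstain if an inverse-polynomial fraction of the errors can be bracketed so that only logarithmic information crosses each bracket. Under hidden Markov inputs, this holds as soon as some unknown context-free grammar of polynomial size matches the errors with inverse-polynomial precision and recall. The grammar is never learned, and the error language is otherwise arbitrary. The second algorithm takes an arbitrary list of counterexamples and returns a sound lower bound and a generator of new errors. For errors described by a nondeterministic automaton, both are nearly exact even if almost all of the list is adversarial.

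**Keywords:** black-box verification; rare events; approximate counting; context-free languages; recurrent neural networks

## 1. Introduction

When a sequence classifier is found to violate a requirement, the next question is how often it does so. A fault that occurs once in $10^6$ runs and one that occurs once in $10^{30}$ call for different responses. A few thousand random tests cannot tell them apart.

Mayr, Yovine and Visca [1] combine a recurrent neural network (RNN) $C$ and its requirement into a single black box $\Psi(C)$, whose language is the set of errors. They run a bounded version of $L^*$ [2] on it and obtain a deterministic automaton that describes the errors approximately. Their approach rests on the observation that the errors may be simple even when the network is not.

The guarantee in [1] is additive. If the errors have probability $Z$ below the tolerance, the empty automaton already meets it, and reaching tolerance $Z$ takes about $1/Z$ tests. A better description would solve the problem. Given an automaton or grammar $\Gamma$ with non-negligible precision and recall, one can estimate the precision by sampling from $\Gamma$, estimate the recall on random counterexamples, and deduce $Z$. However, finding $\Gamma$ is a difficult learning problem. Under cryptographic assumptions, nondeterministic automata and context-free grammars cannot be learned distribution-free with membership queries, even without noise [3].

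This paper shows that the description only has to exist. We prove two results.

1. **Random counterexamples (Theorem 1).** There is an estimator of $Z$ that may abstain but is otherwise correct, with no assumption on the black box. It answers in polynom!ial time if a noticeable fraction of the errors is *tame*, an information-theoretic condition defined in Section 2. A weak correlation between the errors and any small context-free grammar implies this condition (Corollary 1).

2. **Arbitrary counterexamples (Theorem 2).** From any list of words, one can compute a sound lower bound on $Z$ and a generator of errors. They account for all errors that are tame from left to right, provided that a small, unidentified part of the list was drawn from a distribution that covers those errors.

To our knowledge, no polynomial bound was known in this black-box setting even when the error language is exactly that of a small nondeterministic automaton. The known approximation schemes for automata and grammars [4,5] take the automaton or grammar as input.

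Section 2 fixes the model. Sections 3 and 4 prove the two theorems. Section 5 applies them to several classes of errors and gives lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2. Rare Errors and Tame Words

Let $\Sigma$ be an alphabet of $k\ge2$ symbols, and let $\lambda$ be the empty word. We consider words of length $L\ge 2$. Shorter words can be padded with an end symbol.

The error set is $E=\Psi(C)\cap\Sigma^L$. Inputs follow a distribution $\mathcal D$ on $\Sigma^L$ whose probabilities can be evaluated. Put

$$W(x)=\mathcal D(x)\mathbf 1_E(x),\qquad Z=\sum_x W(x)>0,\qquad \pi=W/Z .$$

A *query* evaluates $W(x)$ and costs one membership query. A *random counterexample* is an independent draw from $\pi$. The proofs use only that $W$ is nonnegative and $Z\le 1$.

Values of $W$ are fractions of integers with at most $\ell$ bits, so nonzero values are at least $2^{-\ell}$. Oracle calls, and coin flips with rational bias, have unit cost. Total variation distance is denoted by $d_{TV}$.

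For an interval $s$ of positions, we write $x=cy$, where the *filler* $y$ consists of the symbols in $s$ and the *context* $c$ consists of the others. The marginals of $\pi$ are written $\pi(c)$ and $\pi(y)$. A *split* $s=s_1s_2$ divides $s$ into two adjacent nonempty intervals. A *bracketing* is a binary tree of intervals obtained by splitting $[1,L]$ down to single positions. There are at most $L^2$ intervals and $L^3$ splits.

**Definition 1.** Let $K\ge k$. An *envelope* assigns to each interval $s$ a probability distribution $a_s$ on contexts and a probability distribution $b_s$ on fillers. The word $x=cy$ is *$K$-tame at $s$* if

$$\pi(x)\le K\,a_s(c)\,b_s(y).$$

The distribution $\pi$ is *$(K,\alpha)$-tame* if there is an envelope for which, with probability at least $\alpha$, a random counterexample is $K$-tame at every interval of some bracketing.

When the envelope consists of the marginals, tameness says that the pointwise mutual information between filler and context is at most $\log K$. Single positions and the whole word never obstruct tameness. For a single position, take $b_s$ uniform and $a_s$ the marginal. For the whole word, take $b_s=\pi$.

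The bracketing may differ from word to word. Our algorithms are given neither the bracketings nor the envelope.

We will use a weighted form of the standard lower bound on the number of 4-cycles in a dense graph.

**Lemma 1.** *Let $P$ be a distribution on pairs $(c,y)$. Suppose that $P(c,y)\le K a(c)b(y)$ on a set $U$, for probability distributions $a$ and $b$. Then*

$$\sum \min\{P(c,y)P(c',y'),\;P(c,y')P(c',y)\}\ \ge\ P(U)^4/K^2,$$

*where the sum ranges over all $c,c',y,y'$ for which the four pairs lie in $U$.*

**Proof.** Let $r(c,y)=P(c,y)\mathbf 1_U(c,y)/(a(c)b(y))$, with $0/0=0$. Then $0\le r\le K$. For $p,q\in[0,K^2]$ we have $\min\{p,q\}\ge pq/K^2$. Taking expectations under $a$ and $b$, the sum is therefore at least

$$K^{-2}\,\mathbb E_{y,y'}\big(\mathbb E_c\, r(c,y)r(c,y')\big)^2\ \ge\ K^{-2}\big(\mathbb E_c(\mathbb E_y r)^2\big)^2\ \ge\ K^{-2}(\mathbb E\, r)^4 .$$

Finally, $\mathbb E\,r=P(U)$. □

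## 3. Measuring the Error from Random Counterexamples

For a counterexample $x$ and an interval $s$, consider the total weight of the errors obtained by changing the filler of $x$ in $s$, divided by $W(x)$. For a single position it can be computed directly. For the whole word it equals $Z/W(x)$. We pass from the first case to the second along a bracketing of $x$, keeping only the fillers that we are able to sample.

### 3.1. Recognizing Tame Intervals

For words $x=cy$ and $x'=c'y'$ of positive weight, define

$$A_s(x,x')=\min\Big\{1,\ \frac{W(cy')W(c'y)}{W(cy)W(c'y')}\Big\},\qquad \sigma_s(x)=\mathbb E_{x'\sim\pi}A_s(x,x').$$

For uniform $\mathcal D$, the score $\sigma_s(x)$ is the probability that swapping fillers with a random counterexample yields two errors.

**Lemma 2.** *Fix an envelope, an interval $s$, and $\beta>0$.*

1. *$\pi(x)\sigma_s(x)\le\pi(c)\pi(y)$ for every $x=cy$ of positive weight.*
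2. *The words that are $K$-tame at $s$ and have $\sigma_s(x)<\beta^3/K^2$ have $\pi$-mass at most $\beta$.*

**Proof.** We have

$$\pi(x)\sigma_s(x)=\sum_{c',y'}\min\{\pi(cy)\pi(c'y'),\ \pi(cy')\pi(c'y)\}.$$

Bounding the minimum by its second argument gives part 1.

Let $U$ be the set in part 2. Summing over $x\in U$ and applying Lemma 1 gives $\pi(U)\beta^3/K^2\ge\pi(U)^4/K^2$. Hence $\pi(U)\le\beta$. □

For the rest of this section, set

$$\beta=\frac{\alpha}{8L^3},\qquad \theta=\frac{\beta^3}{3K^2}.$$

Draw $\lceil\theta^{-2}\ln(200L^2k^L)\rceil$ random counterexamples, and let $\hat\sigma_s(x)$ be the average of $A_s(x,\cdot)$ over them. Define

$$G_s=\{x: W(x)>0,\ \hat\sigma_s(x)\ge2\theta\}.$$

Membership in $G_s$ can be decided with polynomially many queries. The set $G_{[1,L]}$ is the whole support of $\pi$.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ we have $|\hat\sigma_s(x)-\sigma_s(x)|\le\theta$ for all $s$ and $x$. Sections 3.2 and 3.3 assume this event. Lemma 2 then gives

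$$\pi(cy)\le\theta^{-1}\pi(c)\pi(y)\quad\text{for all }cy\in G_s, \tag{1}$$

$$\pi\{x\notin G_s:\ x\text{ is $K$-tame at }s\}\le\beta. \tag{2}$$

Inequality (1) holds for every black box. This is why the estimator is sound without assumptions.

### 3.2. Resampling an Interval

Fix $s$. For a context $c$, let $d(c)=\pi(G_s\mid c)$. When $d(c)>0$, define

$$Q_c(y)=\frac{\pi(cy)\mathbf 1_{G_s}(cy)}{\pi(c)d(c)}.$$

We need draws from $Q_c$, although another random counterexample will typically never have context $c$. We obtain them from a Markov chain $T_c$ of exchange type [6]. From the filler $y$, draw a fresh counterexample $c'y'$. Move to $y'$ with probability $A_s(cy,c'y')\mathbf 1_{G_s}(cy')$, and stay at $y$ otherwise.

The chain may be slow from some starting points, but it is fast from most of them.

**Lemma 3.** *For every $\zeta\in(0,1)$ there is an explicit $\tau=\mathrm{poly}(1/\theta,1/\zeta)$ such that*

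$$\sum_{cy\in G_s}\pi(cy)\,d_{TV}\big(T_c^{\tau}(y,\cdot),Q_c\big)\le\zeta .$$

**Proof.** Let $cy,cy'\in G_s$. Then

$$\pi(cy)T_c(y,y')\ \ge\ \sum_{c'}\min\{\pi(cy)\pi(c'y'),\ \pi(cy')\pi(c'y)\}, \tag{3}$$

with equality if $y\ne y'$. The right side is symmetric in $y$ and $y'$, so $Q_c$ is stationary for $T_c$. Put

$$r(c,y)=\frac{\pi(cy)\mathbf 1_{G_s}(cy)}{\pi(c)\pi(y)},\qquad J(y,y')=\sum_{c'}\pi(c')r(c',y)r(c',y').$$

By (1), $r\le1/\theta$. Bound the minimum in (3) as in Lemma 1, and use $\pi(y')r(c,y')=d(c)Q_c(y')$. This gives

$$T_c(y,y')\ \ge\ \theta^2\,d(c)\,J(y,y')\,Q_c(y'). \tag{4}$$

Let $\kappa=(\zeta/9)^2$, and consider the following measure on triples:

$$F(c,y,y')=\pi(cy)\mathbf 1_{G_s}(cy)Q_c(y')=\frac{\pi(c)\pi(y)\pi(y')r(c,y)r(c,y')}{d(c)} .$$

The triples with $d(c)<\kappa$ have $F$-mass $\sum_{c:\,d(c)<\kappa}\pi(c)d(c)\le\kappa$. Those with $d(c)\ge\kappa$ and $J(y,y')<\kappa^2$ have $F$-mass at most

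$$\kappa^{-1}\sum_{y,y':\,J(y,y')<\kappa^2}\pi(y)\pi(y')J(y,y')\le\kappa .$$

Set $\xi=\theta^2\kappa^3$ and $e(c,y)=Q_c\{y':T_c(y,y')<\xi Q_c(y')\}$. These two bounds and (4) imply

$$\sum_{cy\in G_s}\pi(cy)\,e(c,y)\le2\kappa. \tag{5}$$

Row $y$ of $T_c$ falls short of $\xi Q_c$ by a total mass of at most $\xi e(c,y)$. Moving that much mass within each row produces a stochastic matrix $\tilde T_c$ all of whose rows dominate $\xi Q_c$. Two copies of this new chain can be coupled to meet with probability at least $\xi$ at each step. Hence any two rows of $\tilde T_c^\tau$ are within distance $(1-\xi)^\tau$.

Now couple $T_c$ and $\tilde T_c$ from a common starting point $y\sim Q_c$. The $T_c$ chain is stationary, so

$$\mathbb E_{y\sim Q_c}\,d_{TV}\big(T_c^\tau(y,\cdot),\tilde T_c^\tau(y,\cdot)\big)\le\tau\xi\;\mathbb E_{y\sim Q_c}\,e(c,y).$$

Also, $Q_c=\mathbb E_{y''\sim Q_c}T_c^\tau(y'',\cdot)$. By convexity, the triangle inequality and (5), the sum in the statement is at most $4\tau\xi\kappa+(1-\xi)^\tau$. For $\tau=\lceil1/(\xi\sqrt\kappa)\rceil$, this is at most $8\sqrt\kappa+\sqrt\kappa=\zeta$. □

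### 3.3. Joining Two Intervals

For $x=cy\in G_s$, define

$$u_s(y')=\frac{W(cy')\mathbf 1_{G_s}(cy')}{W(x)},\qquad M_s(x)=\sum_{y'}u_s(y').$$

The function $u_s$ can be evaluated by queries, and $u_s/M_s(x)$ is the distribution $Q_c$ of Section 3.2. At the root,

$$Z=W(x)\,M_{[1,L]}(x). \tag{6}$$

Let $s=s_1s_2$, and let $x$ belong to $H=G_s\cap G_{s_1}\cap G_{s_2}$. On fillers of $s$, put $v(y_1'y_2')=u_{s_1}(y_1')u_{s_2}(y_2')$. Its normalization is the law obtained by resampling the two halves independently, each in its own context in $x$.

As in Bennett's acceptance-ratio method [7], define

$$p(x)=\mathbb E_{u_s/M_s}\min\{1,v/u_s\},\qquad p'(x)=\mathbb E_{v/(M_{s_1}M_{s_2})}\min\{1,u_s/v\}.$$

Both are means of $[0,1]$-valued variables, and

$$p(x)\,M_s(x)=\sum_{y'}\min\{u_s(y'),v(y')\}=p'(x)\,M_{s_1}(x)M_{s_2}(x). \tag{7}$$

Thus $M_s$ can be estimated from $M_{s_1}$ and $M_{s_2}$ unless $p$ or $p'$ is very small. The next lemma shows that this is rare.

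**Lemma 4.** *The words $x\in H$ with $\min\{p(x),p'(x)\}<\beta^5\theta^2$ have $\pi$-mass at most $3\beta$.*

**Proof.** Write $x=cy_1y_2$, and let $\pi_c$ be the conditional law of $(y_1,y_2)$ given $c$. Then

$$M_s(x)=\frac{d(c)}{\pi_c(y_1y_2)},\qquad M_{s_1}(x)\le\frac{\pi_c(y_2)}{\pi_c(y_1y_2)},\qquad M_{s_2}(x)\le\frac{\pi_c(y_1)}{\pi_c(y_1y_2)}. \tag{8}$$

Since $d(c)\le1$, Equations (7) and (8) give

$$\pi_c(y_1y_2)\,p(x)\ \ge\ \sum\min\{\pi_c(y_1y_2)\pi_c(y_1'y_2'),\ \pi_c(y_1'y_2)\pi_c(y_1y_2')\}.$$

Here the sum ranges over those $y_1',y_2'$ for which all four words lie in $H$.

Inequality (1) for $s_1$, divided by $\pi(c)$, shows that on $H$

$$\pi_c(y_1y_2)\le\theta^{-1}\pi(y_1)\,\pi_c(y_2).$$

So Lemma 1 applies to each $\pi_c$ with constant $1/\theta$. For $U=\{x\in H:p(x)<\beta^3\theta^2\}$, Lemma 1 and Jensen's inequality yield

$$\beta^3\theta^2\pi(U)\ \ge\ \sum_{x\in U}\pi(x)p(x)\ \ge\ \theta^2\sum_c\pi(c)\,\pi(U\mid c)^4\ \ge\ \theta^2\pi(U)^4 .$$

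Hence $\pi(U)\le\beta$.

Next, (7) and (8) imply

$$p'(x)\ \ge\ p(x)\cdot d(c)\cdot\frac{\pi_c(y_1y_2)}{\pi_c(y_1)\pi_c(y_2)} .$$

The words of $G_s$ with $d(c)<\beta$ have mass at most $\beta$. The words for which the last factor is below $\beta$ also have mass at most $\beta$, because $\pi(c)\pi_c(y_1)\pi_c(y_2)$ sums to one. Outside these two sets and $U$, both $p$ and $p'$ are at least $\beta^5\theta^2$. □

### 3.4. The Estimator and Its Analysis

Set

$$\gamma=\frac{\beta^5\theta^2}{2},\qquad \eta=\frac{\epsilon\gamma}{8L},\qquad \zeta=\frac{\eta}{400L^2\lceil10/\alpha\rceil}.$$

Algorithm 1 searches for a bracketing in the manner of a chart parser. Each estimate of $p$ or $p'$ averages $\lceil2\eta^{-2}\ln(400L^3\lceil10/\alpha\rceil)\rceil$ independent trials. A trial runs the required chain, or pair of independent chains, from $x$ for the number of steps given by Lemma 3.

> **Algorithm 1: Measure**
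>
> **Input:** $K,\alpha,\epsilon$. **Output:** an estimate of $Z$, or $\bot$ (abstain).
>
> 1. Draw the counterexamples that define the sets $G_s$.
> 2. For each of $\lceil10/\alpha\rceil$ fresh counterexamples $x$, start with an empty chart and do the following.
>    1. For each single position $s$ with $x\in G_s$, compute $\hat M_s=M_s(x)$ by trying all symbols.
>    2. Consider the longer intervals $s$ with $x\in G_s$, by increasing length. For each split $s=s_1s_2$ with $\hat M_{s_1}$ and $\hat M_{s_2}$ defined, compute estimates $\hat p$ and $\hat p'$. If both are at least $\gamma$, set $\hat M_s=\hat M_{s_1}\hat M_{s_2}\,\hat p'/\hat p$.
>    3. If $\hat M_{[1,L]}$ is defined, return $W(x)\hat M_{[1,L]}$.
> 3. Return $\bot$.

**Theorem 1.** *Let $K\ge k$, $\alpha\in(0,1]$ and $\epsilon,\delta\in(0,1)$. There is an algorithm that uses queries and random counterexamples, runs in time $\mathrm{poly}(L,\ell,K,1/\alpha,1/\epsilon,\log(1/\delta))$, and has the following properties.*

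1. *For every black box and every $\mathcal D$, with probability at least $1-\delta$, it returns either $\bot$ or a number in $[(1-\epsilon)Z,(1+\epsilon)Z]$.*
2. *If $\pi$ is $(K,\alpha)$-tame, then with probability at least $1-\delta$ it returns such a number.*

**Proof.** All parameters of Algorithm 1 are polynomially bounded. We first analyze one run.

Inequalities (1) and (2) hold with probability at least $0.99$. Assume that they do. By Lemma 3, Markov's inequality and a union bound, with probability at least $0.99$ every chain started from a word of Step 2 ends within distance $\eta/4$ of its target. Each estimate then has bias at most $\eta/2$. By Hoeffding's inequality, with probability at least $0.99$ all estimates are within $\eta/2$ of their means.

Hence, with probability at least $0.97$, all estimates have additive error at most $\eta$. Assume this event.

An accepted estimate is at least $\gamma$, so it is within a factor $e^{\pm2\eta/\gamma}$ of the true value. A returned number is built from $L-1$ splits, with two estimates each. By (6) and (7), it is within a factor $e^{\pm4L\eta/\gamma}=e^{\pm\epsilon/2}$ of $Z$. It therefore lies in the stated interval.

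Now suppose that $\pi$ is $(K,\alpha)$-tame. Call $x$ *good* if it has a bracketing with $x\in G_s$ at every interval and $p(x),p'(x)\ge2\gamma$ at every split. By (2) and Lemma 4, the good words have mass at least

$$\alpha-L^2\beta-3L^3\beta\ \ge\ \alpha/2 .$$

So, except with probability $e^{-5}<0.01$, some word of Step 2 is good. Since $\eta\le\gamma$, every split of its bracketing is accepted, and the algorithm returns a number.

Finally, make $O(\log(2/\delta))$ independent runs. If more than half return numbers, output their median. Otherwise output $\bot$. With probability at least $1-\delta$, fewer than a quarter of the runs fail the guarantees above. Both parts follow. □

The theorem estimates the probability of *all* errors. The remaining fraction $1-\alpha$ is unrestricted, and the split at the root accounts for it.

## 4. Measuring and Reproducing the Error from Arbitrary Counterexamples

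Counterexamples reported by a checker, a fuzzer or a user need not follow $\pi$. Such a list may omit a whole family of errors, so it cannot support an upper bound on $Z$. We show that it supports a lower bound, which is nearly exact when the errors are tame from left to right and part of the list covers them.

Let the list be $x^1,\dots,x^m$, with $m\ge1$. For $1\le t\le L$, let $v_{t,j}$ be what remains of $x^j$ after deleting its first $t$ symbols. For a prefix $u$ and a suffix $v$ of complementary lengths, $\pi(u)$, $\pi(v)$ and $\pi(u\mid v)$ denote marginal and conditional probabilities. We set $\pi(u\mid v)=0$ if $\pi(v)=0$. In this section,

$$\beta=\frac{\epsilon}{16L},\qquad B=2mL+1,\qquad R=\frac{32LB}{\beta\epsilon^2}.$$

### 4.1. Words Supported by the List

A word $x$ is *supported* if, for every $1\le t\le L$, its prefix $u$ of length $t$ satisfies $\pi(u\mid v_{t,j})\ge\beta\pi(u)$ for some $j$. The condition is automatic for $t=L$. Adding words to the list can only enlarge the supported set.

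**Lemma 5.** *Let $T$ be a set of words that are $K$-tame at every interval $[1,t]$, for a common envelope. Let $P$ be a distribution with $P(x)\ge\pi(x)/\Lambda$ for all $x\in T$. Suppose that the list includes*

$$m_0=\big\lceil K\Lambda\beta^{-3}\big(L\ln k+\ln(1/\delta)\big)\big\rceil$$

*independent draws from $P$. Then, with probability at least $1-\delta$, the unsupported words of $T$ have $\pi$-mass at most $\epsilon/4$.*

**Proof.** Discard the words of weight zero. Fix $t<L$ and write $x=uv$ with $|u|=t$, so that $\pi(uv)\le Ka(v)b(u)$ on $T$. Let $\pi_T(v)=\pi(T\cap\Sigma^tv)$.

Let $T'$ consist of the words $uv\in T$ that satisfy

$$\pi(uv)\ge\beta\pi(u)\pi(v),\qquad \pi(u)\ge\beta b(u),\qquad \pi_T(v)\ge\beta a(v).$$

Each condition removes mass at most $\beta$ from $T$.

Call $u$ *heavy* if $\pi(T'\cap u\Sigma^{L-t})\ge\beta\pi(u)>0$. The words of $T'$ whose prefix is not heavy have mass at most $\beta$. For a heavy prefix $u$, put $V=\{v:uv\in T'\}$. Then

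$$\beta\pi(u)\le\sum_{v\in V}\pi(uv)\le K\beta^{-2}\pi(u)\sum_{v\in V}\pi_T(v).$$

A draw from $P$ therefore has its suffix in $V$ with probability at least $\beta^3/(K\Lambda)$. Every such suffix satisfies $\pi(u\mid v)\ge\beta\pi(u)$.

There are at most $k^L$ proper prefixes. By a union bound, with probability at least $1-\delta$ the list contains a suitable suffix for every heavy prefix. The mass excluded over all $t$ is at most $4L\beta=\epsilon/4$. □

### 4.2. A Walk on Prefixes

Let $w$ be a nonnegative function on words of length at most $L$, with $w(\lambda)=1$. Write $u^-$ for $u$ without its last symbol. Form a network in which each $u\ne\lambda$ is joined to $u^-$ with conductance $Rw(u)$, and each $u$ is joined to a ground vertex with conductance $w(u)$.

Run the random walk on this network from $\lambda$ until it reaches the ground. Let $q$ be the law of the last word visited.

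At any word, a step that does not append a symbol ends the walk with probability at least $1/(R+1)$. The number of appended symbols exceeds the number of deleted ones by at most $L$. Thus the expected length of the walk is $O(R+L)$ for every $w$.

Define the effective conductance

$$\mathrm{Cap}(w)=\min_{\varphi(\lambda)=1}\ \Big[\sum_{u\ne\lambda}Rw(u)\big(\varphi(u)-\varphi(u^-)\big)^2+\sum_uw(u)\varphi(u)^2\Big]. \tag{9}$$

We use the following standard facts about finite networks [8, Chapter 2]. On the words reachable from $\lambda$, the minimizer $\varphi$ is the probability of hitting $\lambda$ before the ground. Elsewhere it can be taken to be zero. The minimum equals the total current into the ground, and the walk exits along each ground edge with probability proportional to its current. In our notation,

$$0\le\varphi\le1,\qquad q(u)=\frac{w(u)\varphi(u)}{\mathrm{Cap}(w)},\qquad q(\lambda)=\frac1{\mathrm{Cap}(w)} . \tag{10}$$

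**Lemma 6.** *Suppose that $w$ vanishes on words longer than $t\ge1$, and that $f\ge0$ is supported on $\Sigma^t$. Then $\mathrm{Cap}(w+f)\le\mathrm{Cap}(w)+\sum_uf(u)$.*

**Proof.** For $|u|=t$, minimizing over $\varphi(u)$ replaces its two terms in (9) by $\frac R{R+1}w(u)\varphi(u^-)^2$. Do the same for $w+f$, and use the minimizer for $w$ on shorter words. Since $0\le\varphi\le1$, the value increases by at most $\sum_uf(u)$. □

We would like $w(u)$ to dominate every $\pi(u\mid v_{t,j})$. The normalizing constants of these distributions are unknown, and for an adversarial suffix they may be impossible to estimate. We avoid them by making each weight as large as the observable quantity $\mathrm{Cap}(w)$ permits.

> **Algorithm 2: Calibrate**
>
> **Input:** the list, $\epsilon$ and $\delta$. **Output:** weights $w$.
>
> 1. Set $w(\lambda)=1$, and $w=0$ elsewhere.
> 2. Process the pairs $(t,j)$ by increasing $t$. For the $i$-th pair, do the following.
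>    1. Let $f(u)=W(uv_{t,j})$ on $\Sigma^t$, and $f=0$ elsewhere.
>    2. For each $\omega\in\{1,2,4,\dots,2^\ell\}$, run a test that accepts if $\mathrm{Cap}(w+\omega f)\le2i$ and rejects if $\mathrm{Cap}(w+\omega f)>2i+1$.
>    3. Replace $w$ by $w+\omega f$ for the largest accepted $\omega$, or for $\omega=1$ if none is accepted.

The weights are stored through their multipliers $\omega$, so evaluating $w(u)$ takes at most $m$ queries. By (10), each test can be performed by estimating $q(\lambda)$ within $1/(3B^2)$. Polynomially many walks make all tests correct with probability at least $1-\delta/2$.

**Lemma 7.** *If all tests are correct, the output satisfies $\mathrm{Cap}(w)\le B$ and $w(u)\ge\pi(u\mid v_{t,j})/2$ for all $t$, $j$ and $u\in\Sigma^t$.*

**Proof.** We show by induction that $\mathrm{Cap}(w)\le2i-1$ before the $i$-th pair is processed. Initially $\mathrm{Cap}(w)=1$.

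Let $z=\sum_uf(u)\le1$. By Lemma 6, every $\omega$ with $\omega z\le1$ is accepted. In particular, some value is accepted, and the update leaves $\mathrm{Cap}(w)\le2i+1$.

If $z>0$, then $z\ge2^{-\ell}$. The chosen $\omega$ is therefore at least $1/(2z)$. Since $f(u)/z=\pi(u\mid v_{t,j})$, the second claim follows. If $z=0$, it is trivial. □

### 4.3. The Lower Bound and the Generator

**Theorem 2.** *There is an algorithm that takes any nonempty list of $m$ words and $\epsilon,\delta\in(0,1)$, uses only queries, and runs in expected time $\mathrm{poly}(L,k,\ell,m,1/\epsilon,\log(1/\delta))$. It returns a number $\hat Z\ge0$ and, if $\hat Z>0$, a generator.*

1. *For every black box, distribution and list, the following holds with probability at least $1-\delta$. We have $\hat Z\le(1+\epsilon)Z$. The generator uses only queries, runs in expected polynomial time, and outputs each word $x$ with probability at most $(1+\epsilon)W(x)/\hat Z$. In particular, it outputs only errors.*
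2. *Let $T$ and the list be as in Lemma 5, with the other entries chosen by an adversary who has seen the draws from $P$. With probability at least $1-2\delta$, we also have $\hat Z\ge(\pi(T)-\epsilon)Z$, and the law of the generator is within distance $1-\pi(T)+\epsilon$ of $\pi$.*

**Proof.** Run Algorithm 2 and assume that its tests are correct. On $\Sigma^L$ we have $w=\Omega W$ for a known number $\Omega$, and Lemma 7 gives $\Omega\ge1/(2Z)$. By (10),

$$Y:=\sum_{x\in\Sigma^L}W(x)\varphi(x)=\frac{q(\Sigma^L)}{\Omega\,q(\lambda)}\ \le\ Z .$$

Estimate $q(\Sigma^L)$ and $q(\lambda)$ within $\epsilon^2/(200B)$, with failure probability at most $\delta/2$. Call the estimates $\hat q_L$ and $\hat q_0$. There are two cases.

- If $\hat q_L<\epsilon/(8B)$, return $\hat Z=0$. Here $q(\Sigma^L)<\epsilon/(4B)$ and $q(\lambda)\ge1/B$, so $Y<\epsilon Z/2$.
- Otherwise return $\hat Z=\hat q_L/(\Omega\hat q_0)$. Here $|Y/\hat Z-1|\le\epsilon/10$. The generator repeats the walk until it ends in $\Sigma^L$. It needs $O(B/\epsilon)$ walks on average and has law $W(x)\varphi(x)/Y$.

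This proves part 1.

For part 2, let $S$ be the set of supported words. By Lemma 7, every nonempty prefix $u$ of a word of $S$ satisfies $\pi(u)\le2w(u)/\beta$. Telescope $1-\varphi(x)$ along the prefixes of $x$ and apply the Cauchy–Schwarz inequality. With $u$ ranging over these prefixes,

$$\sum_{x\in S}\pi(x)\big(1-\varphi(x)\big)\le\sum_u\pi(u)\,|\varphi(u)-\varphi(u^-)|\le\sqrt L\,\Big(\frac2\beta\sum_uw(u)\big(\varphi(u)-\varphi(u^-)\big)^2\Big)^{1/2}.$$

By (9), the right side is at most $\sqrt{2LB/(\beta R)}=\epsilon/4$. Together with Lemma 5, this gives

$$Y\ \ge\ (\pi(T)-\epsilon/2)\,Z .$$

If $\hat Z=0$, then $\pi(T)<\epsilon$ and the claimed bound holds. Otherwise $\hat Z\ge(1-\epsilon/4)Y\ge(\pi(T)-\epsilon)Z$.

Finally, both $\pi$ and the law of the generator dominate the measure $W\varphi/Z$, which has mass $Y/Z$. Their distance is therefore at most $1-Y/Z$. □

## 5. Case Studies

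In Sections 5.1–5.3, $\mathcal D$ is generated by a hidden Markov model with $h$ states, whose parameters may depend on the position. Uniform and product distributions have $h=1$.

A *rectangle at $s$* is the product of a set of contexts and a set of fillers. All our applications use the following criterion. The rectangles need not be contained in $E$.

**Proposition 1.** *Suppose that a set $U$ is covered by $N$ rectangles at $s$, each of $\mathcal D$-probability at most $\rho Z$. Then there are distributions $a_s,b_s$ such that $\pi(cy)\le\rho N^2h^6\,a_s(c)b_s(y)$ on $U$.*

**Proof.** Fixing the hidden states at the two ends of $s$ expresses $\mathcal D(cy)$ as a sum of $h^2$ nonnegative product measures. Restrict each of them to each rectangle. This gives at most $Nh^2$ nonzero product measures $z_i\,a_i(c)b_i(y)$, where $a_i,b_i$ are probability distributions and $z_i\le\rho Z$.

For $cy\in U$ of positive weight, one of these measures is at least $\mathcal D(cy)/h^2$ at $cy$. Hence $\pi(cy)\le h^2\rho\,a_i(c)b_i(y)$ for some $i$. Take $a_s$ and $b_s$ to be the averages of the $a_i$ and of the $b_i$. □

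For a language $\Gamma$, define its *precision* as $\mathcal D(E\cap\Gamma)/\mathcal D(\Gamma)$ and its *recall* as $\pi(\Gamma)$. Precision at least $\alpha$ implies $\mathcal D(\Gamma)\le Z/\alpha$.

### 5.1. Errors with a Weak Context-Free Explanation

**Corollary 1.** *Suppose that some grammar in Chomsky normal form with $n$ nonterminals generates a language $\Gamma$ with precision and recall at least $\alpha$. Then $Z$ can be estimated within a factor $1\pm\epsilon$, with confidence $1-\delta$, from queries and random counterexamples, in time*

$$\mathrm{poly}(L,k,\ell,n,h,1/\alpha,1/\epsilon,\log(1/\delta)).$$

*The grammar may be ambiguous, may depend on $L$, and is not given to the algorithm.*

**Proof.** Fix an interval $s$ and a nonterminal $X$. The words with a parse tree in which $X$ spans $s$ form a rectangle, because the subtree at $X$ can be exchanged. This rectangle lies in $\Gamma$, so its probability is at most $Z/\alpha$.

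For each $s$, apply Proposition 1 to the union of these $n$ rectangles. Every word of $\Gamma\cap\Sigma^L$ is then $K$-tame at all intervals of any of its parse trees, with $K=\max\{k,n^2h^6/\alpha\}$. Since $\pi(\Gamma)\ge\alpha$, Theorem 1 applies. □

For instance, $E$ may consist of an arbitrary one percent of a context-free language, together with ninety-nine times as much unrelated error. The quality of the explanation affects the running time but not the accuracy.

### 5.2. Nondeterministic Automata and Score Thresholds

A *threshold automaton* is a deterministic automaton with a real weight on each transition. It accepts when the sum of the weights reaches a threshold. Such automata express counting rules like the TATA-box property in [1], as well as anomaly detectors that threshold the likelihood of a deterministic finite-state language model. Their languages need not be regular.

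**Corollary 2.** *Let $\Gamma$ have precision at least $\alpha$. Suppose that $\Gamma$ is recognized by an $n$-state nondeterministic automaton, or that $\mathcal D$ is uniform and $\Gamma$ is recognized by an $n$-state threshold automaton. Then Theorem 2 applies with $T=\Gamma\cap\Sigma^L$ and $K=\mathrm{poly}(L,k,n,h,1/\alpha)$. If the recall is also at least $\alpha$, then $\pi$ is $(K,\alpha)$-tame.*

**Proof.** Fix an interval $[1,t]$. For a nondeterministic automaton, the words with an accepting run through a given state at time $t$ form a rectangle inside $\Gamma$. Apply Proposition 1 with $N=n$ and $\rho=1/\alpha$.

For a threshold automaton, consider the prefixes $u$ that reach a given state. Their sets of accepted suffixes are totally ordered by inclusion. Group the prefixes with nonempty sets by the integer part of the binary logarithm of the size of the set. Each group, multiplied by its largest set, is a rectangle of which at least half lies in $\Gamma$. Apply Proposition 1 with $N\le n(1+L\log_2k)$ and $\rho=2/\alpha$.

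The last statement follows by using the bracketing made of prefixes and single positions. □

In particular, let $E$ be exactly such a language. Suppose that a polynomially long list contains $m_0$ random counterexamples, hidden among any others. Theorem 2 then gives $Z$ within $1\pm\epsilon$, and a generator within distance $\epsilon$ of $\pi$.

### 5.3. Recurrent Networks with a Low-Dimensional State

Let $E=\{x:g(x)\ge0\}$, where the score $g$ is computed by an RNN whose state stays in the unit ball of $\mathbb R^d$. Suppose that, for every suffix, the final score is a $\nu$-Lipschitz function of the current state. Suppose also that $\mathcal D\{g\ge-\Delta\}\le\rho Z$ for some margin $\Delta>0$.

Partition the ball into $N\le(1+4\nu/\Delta)^d$ cells of diameter at most $\Delta/\nu$. For a given cell and time, take the prefixes that lead to the cell, and the suffixes that complete at least one of them to an error. Their product is a rectangle on which $g\ge-\Delta$. These rectangles cover $E$.

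Both theorems therefore apply to all errors, with $K=\max\{k,\rho N^2h^6\}$. The algorithms read neither the state nor the score.

### 5.4. Black Boxes That Cannot Be Measured

The following elementary bounds show that Theorem 1 needs both oracles, and that its dependence on $K$ cannot be less than polynomial.

**Proposition 2.** *Let $\mathcal D$ be uniform on $\{0,1\}^L$. Consider algorithms that estimate $Z$ within $1\pm1/4$, with probability at least $2/3$, whenever $\pi$ is $(K,1)$-tame.*

1. *Without counterexamples, $\Omega(2^L)$ queries are needed, even for $K=2$.*
2. *Without queries, $\Omega(2^{L/2})$ counterexamples are needed, even for $K=2$.*
3. *With both oracles, $\Omega(\sqrt K)$ calls are needed, for every even $K\le2^{L/2}$.*

**Proof.** If $|E|\le K$, then $\pi$ is $(K,1)$-tame: take $a_s$ to be the marginal and $b_s$ uniform on the fillers that occur. If $|E|\ge2^{L-1}$, then $\pi$ is $(2,1)$-tame with the uniform envelope. In each part, the algorithm must distinguish two random sets whose sizes differ by a factor of two.

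1. Use sizes one and two. With $i$ queries, all answers are negative except with probability $O(i/2^L)$.
2. Use sizes $2^{L-1}$ and $2^L$. Conditioned on being distinct, $i$ counterexamples have the same law in both cases. A repetition has probability $O(i^2/2^L)$.
3. Use sizes $K/2$ and $K$. Compare each with an experiment in which every counterexample is a uniformly random unseen word, and only earlier counterexamples receive positive answers. Over $i\le\sqrt K$ calls, each real experiment can be coupled to this one except with probability $O(i^2/K+iK/2^L)$. This is small when $i$ is a sufficiently small multiple of $\sqrt K$. □

## 6. Related Work

Black-box checking [9], on-the-fly checking through learning [1] and property-directed verification [10] use automata learning to find and describe violations. Their statistical guarantees, where present, are additive. Rare-event methods such as importance splitting [11,12] aim at relative accuracy. They require a sequence of intermediate events and an effective way to sample each of them. Our algorithms use only Boolean answers and counterexamples.

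Arenas, Croquevielle, Jayaram and Riveros [4] gave a fully polynomial approximation scheme for counting the words of a nondeterministic automaton. Meel and de Colnet [5] did so for context-free grammars, and further schemes appear in [13,14]. All of them operate on a given description. Corollary 1 replaces that description by counterexamples, and measures any language that is weakly correlated with it.

De, Diakonikolas and Servedio [15] study generation from random satisfying assignments, with a polynomial algorithm for halfspaces and a quasi-polynomial one for DNF. Kalavasis, Li and Zampetakis [16] study the computational relation between learning and sampling a language. Exchanging substrings between valid examples is central to distributional learning [17] and related to the substitution checks of black-box grammar inference [18]. That work seeks a grammar, either for a restricted class or heuristically.

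Without structure, estimating a sum from samples drawn in proportion to their weights takes on the order of the square root of the domain size [19]. Proposition 2 uses the same birthday argument. In statistics, Chib [20] estimates a normalizing constant through the identity $Z=W(x)/\pi(x)$, using Gibbs sampling for the conditional distributions involved. Equation (6) has the same form.

The chain of Section 3.2 uses the acceptance rule of the exchange algorithm [6], and Equation (7) is Bennett's identity [7]. What we add is a testable restriction to the sets $G_s$, together with proofs that on these sets the chain mixes and the distributions overlap for all but a small fraction of counterexamples.

The walk of Section 4 descends from the backtracking sampler of Sinclair and Jerrum [21]. Rohatgi et al. [22] analyze such walks when a value function is supplied with average-case accuracy. Drawing conclusions from small Dirichlet energy, without mixing, is the theme of [23]. In Theorem 2 no value function is supplied. The weights are built from an untrusted list and calibrated through their effective conductance.

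## 7. Conclusions

The probability that a black-box classifier violates a requirement can be measured with relative accuracy in polynomial time, even when it is exponentially small. It suffices to have random counterexamples, a noticeable part of which is tame. A weak context-free explanation of the errors ensures this, and it does not have to be found. For errors that are tame from left to right, the list of counterexamples may be mostly adversarial, and new errors can be generated as well.

The results have three limitations. The polynomial exponents are large, and we have not tried to optimize them. The two-sided guarantee of Theorem 1 requires counterexamples with the true conditional law, such as unbiased failure reports from an unknown number of runs. Finally, the algorithms do not output an automaton or grammar. We leave open whether Theorem 2 extends to bracketings that vary from word to word.
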